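\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thmRW}{Theorem RW}
\newtheorem*{thmGR}{Theorem GR}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title[A short proof for the product of some partial sums]
{A short proof of the central limit theorem and almost sure central
limit theorem for the product of some partial sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Miao's central limit theorem and almost sure
central limit theorem for $\prod_{k=1}^n(S_n-X_k)$, where
$S_n=X_1+\dots+X_n$ and the $X_i$ are independent identically
distributed positive random variables with finite nonzero variance.
One telescoping inequality reduces each theorem to its classical
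counterpart for $S_n$.
\end{abstract}

\maketitle

\section{Introduction}

Consider independent identically distributed (i.i.d.) positive random
variables $X_1,X_2,\dots$ with mean $\mu$ and variance
$\sigma^2\in(0,\infty)$. Write $\gamma=\sigma/\mu$ and
$S_n=X_1+\dots+X_n$. Below, $\NN$ is a standard normal variable,
$\Phi$ is its distribution function, and $I(A)$ is the indicator of
$A$. Products of partial sums arose in the work of Arnold and
Villase\~nor \cite{AV} on records, which contains a central limit
theorem (CLT) for $\sum_{k\le n}\log S_k$ when the $X_i$ are
exponential. Rempa{\l}a and Weso{\l}owski \cite{RW} removed the
restriction to the exponential law.

\begin{thmRW}
Under the assumptions above,
\[
\left(\frac{\prod_{k=1}^nS_k}{n!\,\mu^n}\right)^{1/(\gamma\sqrt n)}
\xrightarrow{\LL}e^{\sqrt2\,\NN}.
\]
\end{thmRW}

The almost sure version is due to Gonchigdanzan and Rempa{\l}a
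\cite{GR}.

\begin{thmGR}
Under the same assumptions, for each real $x$,
\[
\frac1{\log N}\sum_{n=1}^N\frac1n\,
I\left(\left(\frac{\prod_{k=1}^nS_k}{n!\,\mu^n}\right)^{1/(\gamma\sqrt n)}
\le x\right)\longrightarrow\pp\big(e^{\sqrt2\,\NN}\le x\big)
\quad\text{a.s.}
\]
\end{thmGR}

Zhang and Huang \cite{ZH} derived a functional form of Theorem RW from
the invariance principle and a first moment bound for $S_n$, without
assuming independence. Miao \cite{M} proved the analogues of Theorems
RW and GR for the sums with one term deleted,
\[
S_{n,k}=S_n-X_k,\qquad 1\le k\le n.
\]
These are Theorems \ref{clt} and \ref{asclt} below. Tan and Liu
\cite{TL} later gave a self-normalized form of the second for a class
of stationary $\rho^-$-mixing sequences.

The proofs in \cite{M} expand the logarithm of each factor
$C_{n,k}=S_{n,k}/((n-1)\mu)$, and so have to control
$\max_k|C_{n,k}-1|$ and the sum of $n$ remainders. For the CLT this
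takes the strong law of large numbers, a variance computation and
Markov's inequality. For the almost sure CLT a second estimate is
made, with the law of the iterated logarithm.

We use none of these steps. Instead we bound the whole product by
powers of $S_n$:
\begin{equation}\label{key}
X_1X_2\,S_n^{\,n-2}\le\prod_{k=1}^nS_{n,k}\le S_n^{\,n},
\qquad n\ge2.
\end{equation}
This holds for all positive numbers. When $S_n$ is of order $n$, the
two bounds differ by a factor of order $n^2$, which disappears on
raising to the power $1/(\gamma\sqrt n)$. The only probabilistic limit
theorems we then need are the classical CLT and the classical almost
sure CLT, both of which are also used in \cite{M}.

The lower bound in \eqref{key} is a consequence of the Weierstrass
product inequality $\prod(1-p_k)\ge1-\sum p_k$ for $p_k\in[0,1]$; we
prove it directly. Our last step, squeezing an indicator between two
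others, is standard and also ends the proof of
\cite[Theorem 3.1]{M}. The contribution of this note is to reach that
step from \eqref{key}, for both theorems at once. We know of no
earlier use of \eqref{key} for this purpose.

From now on put
\[
Z_n=\frac{S_n-n\mu}{\sigma\sqrt n},\qquad
T_n=\left(\frac{\prod_{k=1}^nS_{n,k}}{(n-1)^n\mu^n}\right)^{1/(\gamma\sqrt n)}.
\]
The second formula is meaningful for $n\ge2$. We set $T_1=1$, a choice
that affects no limit.

\section{Central limit theorem}

\begin{thm}[Miao]\label{clt}
If $X_1,X_2,\dots$ are i.i.d.\ and positive, with mean $\mu$ and
variance $\sigma^2\in(0,\infty)$, then
\begin{equation}\label{clt-eq}
T_n\xrightarrow{\LL}e^{\NN}.
\end{equation}
\end{thm}

\begin{proof}
After discarding a null set, all the $X_i$ are positive at every
sample point. We begin with \eqref{key}. The upper bound holds because
$0<S_{n,k}\le S_n$. The lower bound follows from $S_{n,1}\ge X_2$ and
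\[
\prod_{k=2}^n\frac{S_{n,k}}{S_n}
=\prod_{k=2}^n\Big(1-\frac{X_k}{S_n}\Big)
\ge\prod_{k=2}^n\Big(1-\frac{X_k}{S_k}\Big)
=\prod_{k=2}^n\frac{S_{k-1}}{S_k}
=\frac{X_1}{S_n}.
\]

Fix a sample point and a real $z$. Put $s_n=n\mu+z\sigma\sqrt n$, so
that $Z_n\le z$ means $S_n\le s_n$. For large $n$ we have $s_n>0$, and
\[
u_n:=\left(\frac{s_n}{(n-1)\mu}\right)^{\sqrt n/\gamma}
=\left(1+\frac{\gamma z\sqrt n+1}{n-1}\right)^{\sqrt n/\gamma}
\longrightarrow e^z .
\]
By \eqref{key},
\[
T_n\le u_n\ \text{ if }Z_n\le z,\qquad
T_n\ge\left(\frac{X_1X_2}{s_n^2}\right)^{1/(\gamma\sqrt n)}u_n
\ \text{ if }Z_n>z.
\]
Both bounds tend to $e^z$, since $X_1X_2$ is a fixed positive number
and $\log s_n=o(\sqrt n)$. Given $x>0$ and $a<\log x<b$, use the first
bound with $z=a$ and the second with $z=b$. At every sample point we
obtain, for all sufficiently large $n$,
\begin{equation}\label{squeeze}
I(Z_n\le a)\le I(T_n\le x)\le I(Z_n\le b).
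\end{equation}

Let $A_n$ be the event that \eqref{squeeze} fails at the index $n$.
Then $I(A_n)\to0$ pointwise, so $\pp(A_n)\to0$, and
\[
\pp(Z_n\le a)-\pp(A_n)\le\pp(T_n\le x)\le\pp(Z_n\le b)+\pp(A_n).
\]
By the classical CLT, the outer terms tend to $\Phi(a)$ and $\Phi(b)$.
Letting $a\uparrow\log x$ and $b\downarrow\log x$ gives
$\pp(T_n\le x)\to\Phi(\log x)=\pp(e^{\NN}\le x)$. For $x\le0$ both
probabilities are zero.
\end{proof}

\section{Almost sure central limit theorem}

The classical almost sure CLT goes back to Brosamler \cite{Br} and
Schatte \cite{Sc}. We use it in the form proved by Lacey and Philipp
\cite{LP}: for i.i.d.\ variables with mean $\mu$ and variance
$\sigma^2\in(0,\infty)$, with probability one,
\begin{equation}\label{classical}
\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\,I(Z_n\le z)
=\Phi(z)\quad\text{for all real }z.
\end{equation}

\begin{thm}[Miao]\label{asclt}
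If $X_1,X_2,\dots$ are i.i.d.\ and positive, with mean $\mu$ and
variance $\sigma^2\in(0,\infty)$, then with probability one,
\begin{equation}\label{asclt-eq}
\lim_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac1n\,I(T_n\le x)
=\pp(e^{\NN}\le x)\quad\text{for all real }x.
\end{equation}
\end{thm}

\begin{proof}
Both sides vanish for $x\le0$, so let $x>0$ and $a<\log x<b$. Fix a
sample point at which \eqref{classical} holds. There \eqref{squeeze}
fails for only finitely many $n$, and these contribute $O(1/\log N)$
to the average in \eqref{asclt-eq}. Hence the lower and upper limits
of that average lie in $[\Phi(a),\Phi(b)]$. Now let $a\uparrow\log x$
and $b\downarrow\log x$.
\end{proof}

\begin{rmk}
Only positivity was used to obtain \eqref{squeeze}. It therefore holds
for any sequence of positive random variables, with no assumption of
independence or moments, if $Z_n$ and $T_n$ are defined from arbitrary
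constants $\mu,\sigma>0$ and $\gamma=\sigma/\mu$. Its two halves also
show that, for $0<x<e^z<x'$ and all large $n$,
\[
I(T_n\le x)\le I(Z_n\le z)\le I(T_n\le x').
\]
So both limiting arguments above can be run with $T_n$ and $Z_n$
interchanged. Thus, for any positive sequence, \eqref{clt-eq} is
equivalent to $Z_n\xrightarrow{\LL}\NN$, and \eqref{asclt-eq} is
equivalent to \eqref{classical}.
\end{rmk}

\end{document}
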